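# Pricing Intervention in Switched Boolean Control Networks with Average Cost: How Many Optimal Feedback Laws Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In average-cost control of a switched Boolean control network, the best feedback law depends on the price charged for intervention. This study asks how many laws are needed to cover all prices. Let the network have $N$ states, integer stage costs in $[0,W]$, and integer stage efforts in $[0,D]$. We prove that $O(\min\{N(DW)^{1/3},DN^2\})$ laws suffice. Whenever $D\le N$ and $W\ge D^2$, this bound is attained up to a factor $N^{o(1)}$ by networks with a single Boolean input. For an on/off treatment, the worst case is thus $N^{1-o(1)}$ laws for two-valued costs and $N^{2-o(1)}$ laws for real costs, although the transition graph has at most $2N$ edges. We also give a Monte Carlo algorithm that finds the optimal value at all prices, for real costs, in $\tilde O(D\sqrt{zM}\,N^{5/2})$ arithmetic operations, where $zM\le N$ is the number of actions. The best previous bound we know is $O(DzMN^3)$.

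## I. Introduction

Boolean networks are a standard model of gene regulation [1]. Adding external inputs gives a Boolean control network (BCN), and allowing a choice among several sets of update rules gives a switched BCN (SBCN). In the algebraic representation [2], infinite-horizon control with average cost has been solved by cycle enumeration [3], value iteration [4], and policy iteration [5]. Gao *et al.* [6] reduced it to a minimum-mean cycle (MMC) problem in their optimal state transition graph (OSTG). With Karp's algorithm [7], they obtained an optimal feedback law in time $O(zMN^2)$.

These methods take the stage cost as given. The illustrative cost in [6] adds state, input, and switching terms with arbitrary weights, and that paper leaves the choice of realistic costs to domain experts. The exchange rate between disease and treatment is, however, seldom known. A designer would rather see every law that is optimal at some rate. How long can this list be? In particular, can it be much longer than the description of the transition graph?

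The closest work is that of Nishida [8] on the parametric MMC problem. In our notation, he bounds the number of linear pieces of the optimal value by $O(DN^2)$ and computes them in time $O(D(zM+\log N)N^3)$. He also notes that a symbolic version of Karp's algorithm takes time $O(DzMN^3)$. For parametric shortest paths, superpolynomial lower bounds are known [9]–[11]. The bounds stated in [10], [11] use coefficients of $O(\log^3N)$ bits, and expanding coefficients of that length into unit steps gives no superlinear bound. We know of no earlier superlinear lower bound when both the effort and the number of actions are bounded.

This paper makes three contributions.

1. For integer costs in $[0,W]$, we sharpen the bound of [8] to $O(\min\{N(DW)^{1/3},DN^2\})$ (Theorem 1).
2. Our main result is that this bound is tight up to $N^{o(1)}$ for all $D\le N$ and $W\ge D^2$, already with one Boolean input (Theorem 2).
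3. For $zM\le N$, we reduce the time needed to solve all prices by a factor $\sqrt{zMN}$, up to logarithms, using randomization (Theorem 3). For bounded integer data, all prices can be solved within polylogarithmic factors of the time bound of [6] for one price (Corollary 1).

Sections II and III give the setting. Section IV proves the upper bound, and Section V constructs the extremal networks. Section VI presents the algorithms, Section VII compares them with earlier methods, and Section VIII concludes.

## II. Preliminaries

### A. Notations

$\Delta_N$ is the set of columns of the identity matrix $I_N$. All constants in $O$, $\Omega$, and $\Theta$ are absolute, and quantities written $\Omega(\cdot)$ or $\Theta(\cdot)$ are positive. Error terms for vectors and matrices are entrywise. The symbol $\tilde O$ hides powers of $\log(ND)$, and also of $\log W$ when costs are integers.

### B. Algebraic Form and Transition Graph

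An SBCN with $n$ nodes, $m$ inputs, and $z$ subsystems is written as
$$x(t+1)=L_{\sigma(t)}u(t)x(t),\qquad x(t)\in\Delta_N,\ u(t)\in\Delta_M,\tag{1}$$
where $N=2^n$, $M=2^m$, and products are semi-tensor products. Every transition map on $N$ states with $M$ input values arises from a BCN [2]. A pair $(u,\sigma)$ is an *action*. As in [6], there may be state constraints and state-dependent action constraints.

Fix an initial state $x_0$. Let $G=(V,E)$ be the directed multigraph on the states reachable from $x_0$, with one edge for each admissible state–action pair. Put $\nu=|V|\le N$. Then $|E|\le zMN$, and breadth-first search builds $G$ in time $O(zMN)$. We assume that an infinite admissible trajectory exists, so $G$ has a cycle and $|E|\ge\nu$.

## III. Problem Formulation

Each transition has a real *cost* $g(x,u,\sigma)$ and an *effort* $e(x,u,\sigma)\in\{0,\dots,D\}$, where $D\ge1$. For example, $e$ may count the drugs in use or indicate that a certain subsystem is active.

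**Problem 1.** For every *price* $\lambda\ge0$, find
$$J^*(\lambda)=\min_{\boldsymbol u,\boldsymbol\sigma}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}(g+\lambda e)\big(x(t),u(t),\sigma(t)\big)$$
subject to (1), the constraints, and $x(0)=x_0$.

The *triple* $(q,p,c)$ of a walk in $G$ consists of its length, total effort, and total cost. The *line* of a closed walk is the function $\lambda\mapsto(c+\lambda p)/q$. At a fixed price, keeping the cheapest edge of each parallel class gives the OSTG. Hence the following holds.

**Lemma 1** ([6, Theorems 1 and 2]). $J^*$ is the minimum of the lines of the simple cycles of $G$. A state-feedback law that steers $x_0$ to a minimizing cycle and then follows it is optimal.

Thus $J^*$ is concave and piecewise linear. Let $B$ be its number of linear pieces on $[0,\infty)$. The average cost of a fixed state-feedback law is affine in $\lambda$. Therefore $B$ is exactly the smallest number of such laws that includes an optimal one for every price.

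**Example 1.** Let the states $0,1,2,3$ denote severity, with $g=x$ and $e=u$. Treatment ($u=1$) resets the state to $0$. Otherwise $x$ moves to $\min\{x+1,3\}$. Then
$$J^*(\lambda)=\min\{\lambda,\ (1+\lambda)/2,\ (3+\lambda)/3,\ 3\}$$
and $B=4$. As the price passes $1$, $3$, and $6$, one moves from treating at every step to every second step, to every third step, and finally to never.

## IV. An Upper Bound on the Number of Laws

The next proof adapts the classical area argument for rational points on convex curves; see [12], [13].

**Theorem 1.** For real costs, $B\le2D\nu^2$. If $g$ takes values in $\{0,\dots,W\}$ with $W\ge1$, then also $B\le2+2\nu(DW)^{1/3}$.

*Proof.* Number the pieces from left to right, and let $(q_i,p_i,c_i)$ be the triple of a simple cycle giving piece $i$. The slopes $p_i/q_i$ strictly decrease. Hence $B\le\sum_{q\le\nu}(Dq+1)\le2D\nu^2$, which is the count used in [8].

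For the second bound, assume $B\ge3$ and consider the points $P_i=\big(p_i/(Dq_i),\,c_i/(Wq_i)\big)$ of the unit square. Let $0<\lambda_1<\lambda_2<\cdots$ be the breakpoints. The segment $P_iP_{i+1}$ has direction $(-1/D,\lambda_i/W)$. So the segment lengths $d_i$ sum to at most $2$, and the turning angles $\varphi_i$ are positive and sum to at most $\pi/2$.

Twice the area of $P_iP_{i+1}P_{i+2}$ is the absolute value of a nonzero integer determinant divided by $DWq_iq_{i+1}q_{i+2}$. Thus $d_id_{i+1}\varphi_i\ge1/(DW\nu^3)$. Hölder's inequality gives
$$\frac{B-2}{\nu(DW)^{1/3}}\le\sum_{i=1}^{B-2}(d_id_{i+1}\varphi_i)^{1/3}\le(2\pi)^{1/3}<2.\qquad\blacksquare$$

**Example 2.** The T-LGL leukemia benchmark of [6] has $468$ reachable states and a two-valued cost, which can be normalized to $W=1$. Let the effort count the active interventions, so that $D=3$. Theorem 1 gives $B\le1351$, whereas counting pairs $(q,p)$ gives $329{,}706$.

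## V. Single-Input Networks Attaining the Bound

With only $2N$ edges, the optimal cycles cannot each have an edge of their own. We instead let the price encode a word $(\theta_1,\dots,\theta_r)$, each letter of which zooms into a small arc of a parabola. A small graph then makes one particular cycle optimal for each word.

The graph is built recursively from parallel lanes, and a letter is recorded by shifting the lane. This idea comes from the constructions for parametric shortest paths [9]–[11], and it resembles the add-and-undo use of registers in [14]. The additional difficulty here is that every unit of cycle length costs a state. The zooms must therefore be arithmetically almost lossless.

Throughout this section, $n$ is sufficiently large and
$$h=\lceil\sqrt n\,\rceil,\qquad w=2^h,\qquad k=45h,\qquad \kappa=\frac1{kw^2},\qquad \delta=\frac1{k^2w^3}.$$
Note that $k^{O(k)}=2^{O(\sqrt n\log n)}$.

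### A. Zoom Matrices

Identify a column vector $v\in\mathbb R^3$ with the polynomial $Q_v(\xi)=v_1\xi^2+v_2\xi+v_3$. Define a cone of columns and a set of rows by
$$\mathcal K=\{v: v_1>0,\ |v_2|,|v_3|\le3v_1\},\qquad \mathcal Y=\{(y_1,y_2,1):|y_1|\le2,\ 0\le y_2\le2\}.$$
Then
$$|yv|\le11v_1\qquad(y\in\mathcal Y,\ v\in\mathcal K).\tag{2}$$

We use three types of families $\{A_\theta:\theta\in T\}$ of $3\times3$ matrices, each with a *scale* $s$.

For types I and II, $T$ is the set of reduced fractions $\theta=a/b$ with $1\le a<b$ and $w/2\le b\le w$. For each, choose integers $a',b'$ with $ab'-a'b=1$ and $0\le b'<b$, so that $b'\xi-a'=b'(\xi-\theta)+1/b$. For type III, $T=\{a/w^2:1\le a\le w^2\}$. In all cases $|T|=\Omega(w^2)$, $T\subseteq[w^{-2},1]$, and distinct elements differ by at least $w^{-2}=k\kappa$.

The three columns of $A_\theta$ are the following polynomials.

- **Type I** ($s=k^2w^2$): $\ k^2(b\xi-a)^2$, $\ k(b\xi-a)(b'\xi-a')$, $\ (b'\xi-a')^2$.
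- **Type II** ($s=kw$): $\ kb(\xi-\theta)^2$, $\ b'(\xi-\theta)^2+\frac2b(\xi-\theta)$, $\ k\delta$, with constant terms rounded down to multiples of $\delta$.
- **Type III** ($s=1$): $\ (\xi-\theta)^2$, $\ \kappa(\xi-\theta)$, $\ \kappa^2$.

In type II, the first two columns have linear coefficients $-2ka$ and $-2a'$. The matrices therefore lie, respectively, in the additive groups
$$\mathbb Z^{3\times3},\qquad
\begin{pmatrix}\mathbb Z&\mathbb Z&0\\ \mathbb Z&\mathbb Z&0\\ \delta\mathbb Z&\delta\mathbb Z&\delta\mathbb Z\end{pmatrix},\qquad
\begin{pmatrix}\mathbb Z&0&0\\ \kappa\mathbb Z&\kappa\mathbb Z&0\\ \kappa^2\mathbb Z&\kappa^2\mathbb Z&\kappa^2\mathbb Z\end{pmatrix}.\tag{3}$$

**Lemma 2.** For each type and each $\theta\in T$, the following hold.

(a) The entries of $A_\theta$ are $O(s)$. For $v\in\mathcal K$, we have $A_\theta v=\omega\big((1,-2\theta,\theta^2)^\top+O(\kappa)\big)$ with $\omega=\Theta(sv_1)$.

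(b) For every $y'\in\mathcal Y$, there are $y\in\mathcal Y$ and $\tau=\Theta(s\kappa^2)$ such that $yA_\theta=\tau y'$ and
$$yA_{\theta'}v=\Omega(k^2\tau v_1)\qquad\text{for all }\theta'\in T\setminus\{\theta\},\ v\in\mathcal K.$$

*Proof.* Expanding the columns at $\theta$ gives, for all $v\in\mathbb R^3$,
$$Q_{A_\theta v}(\xi)=s\big[\tilde v_1(\xi-\theta)^2+\kappa\tilde v_2(\xi-\theta)+\kappa^2\tilde v_3\big],\qquad\tilde v=U_\theta v.\tag{4}$$
With $\beta=b/w\in[\frac12,1]$ and $\eta=b'/(kw)\le1/k$, the matrix $U_\theta$ is, respectively,
$$\begin{pmatrix}\beta^2&\beta\eta&\eta^2\\0&1&2\eta/\beta\\0&0&\beta^{-2}\end{pmatrix},\qquad
\begin{pmatrix}\beta&\eta&0\\0&2/\beta&0\\O(1/k)&O(1/k)&1\end{pmatrix},\qquad I_3.$$
Each is within $O(1/k)$ of a diagonal matrix with diagonal entries in $[\frac14,4]$. For $v\in\mathcal K$, it follows that $\tilde v_1=\Theta(v_1)$ and $\tilde v_2,\tilde v_3=O(v_1)$. Now (4) gives (a).

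For (b), put $\tilde y=y'U_\theta^{-1}$. Its entries are $O(1)$, and $\tilde y_3=\Theta(1)$. Define the row $y$ by
$$yv=Q_v(\theta)+\frac{\tilde y_2}{\tilde y_3}\,\kappa\,Q_v'(\theta)+\frac{\tilde y_1}{\tilde y_3}\,\kappa^2v_1 .$$
Then $y_3=1$ and $y=(\theta^2,\theta,1)+O(\kappa)$. Since $k\kappa\le\theta\le1$, we have $y\in\mathcal Y$. By (4), $yA_\theta=\tau\tilde yU_\theta=\tau y'$ with $\tau=s\kappa^2/\tilde y_3$.

Finally, let $d=|\theta-\theta'|\ge k\kappa$. Applying (4) at $\theta'$ gives
$$yA_{\theta'}v=sv_1\big(\Theta(d^2)+O(\kappa d)\big)=\Omega(sv_1k^2\kappa^2)=\Omega(k^2\tau v_1).\qquad\blacksquare$$

We next pass to a subfamily of nearly equal matrices. Partition $\mathbb R^9$ into cubes of side $s/k^3$. By Lemma 2(a), some cube contains $A_\theta$ for all $\theta$ in a set $T_*\subseteq T$ of size $\Omega(w^2/k^{27})$. Let $A_*$ be the entrywise minimum of these matrices.

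Each entry of $A_\theta-A_*$ is a nonnegative integer multiple of its unit in (3), and the integer is less than $w^5=2^{5h}$. Writing the nine integers in binary gives
$$A_\theta=A_*+\sum_{i=1}^k\chi_i(\theta)H_i,\qquad\chi(\theta)\in\{0,1\}^k\qquad(\theta\in T_*).\tag{5}$$
Here $H_i$ has at most one nonzero entry, of size at most $s/k^3$. We take $H_i=0$ for a bit that is never used.

Call the matrices $A_*\pm2k\alpha H_i$, with $\alpha\in\{0,\dots,k\}$, *multipliers*. A multiplier $A$ lies in its group in (3) and is within $O(s/k)$ of every $A_\theta$ with $\theta\in T_*$. Hence Lemma 2(a) gives
$$v\in\mathcal K\ \Longrightarrow\ Av\in\mathcal K\ \text{ and }\ (Av)_1=\Theta(sv_1).\tag{6}$$

### B. A Graph That Reads the Price

Fix $r\le k$ *levels*, numbered $1,\dots,r$, and assign a type to each. At level $j$, the symbols $T_*,A_\theta,A_*,H_i,\chi,s$ refer to that type. A *lane* is a vector $\ell\in\{0,\dots,k\}^k$.

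**Definition 1.** For $v\in\mathcal K$, the *gadget* $\Gamma_j(v)$ is an acyclic graph with one entrance and one exit for each lane.

In $\Gamma_0(v)$, each entrance is joined to the exit of the same lane by an edge with vector $v$. Such an edge is a *carrier*.

For $j\ge1$, we use two kinds of component, each with one entrance and one exit per lane.

- A *sweep* of sign $\pm$ consists of $k$ stages in series. Stage $i$ contains the $k+1$ gadgets $\Gamma_{j-1}\big((A_*\pm2k\alpha H_i)v\big)$, $0\le\alpha\le k$. Entrance $\ell$ of the stage is entrance $\ell$ of the gadget with $\alpha=\ell_i$. The exits $\ell$ of all $k+1$ gadgets are identified and form exit $\ell$ of the stage.
- A *jump layer* of sign $\pm$ has an edge from lane $\ell$ to lane $\ell\pm\chi(\theta)$ for each $\theta\in T_*$, provided the latter is a lane. This edge is a *level-$j$ jump with label $\theta$*. Its vector is zero.

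The gadget $\Gamma_j(v)$ is the lane-by-lane series connection of
$$\text{sweep}^-,\quad\text{jump layer}^+,\quad\text{sweep}^+,\quad\text{sweep}^+,\quad\text{jump layer}^-,\quad\text{sweep}^-.$$

The recursion is well defined by (6). Every entrance of a gadget has exactly one outgoing edge, which is a carrier. Paths can branch only at jumps.

Fix a *word* $(\theta_1,\dots,\theta_r)$, where $\theta_j$ belongs to the set $T_*$ of level $j$. A path is *faithful* if, for every $j$, all its level-$j$ jumps have label $\theta_j$. Put $y^{(r)}=(0,0,1)$. For $j=r,\dots,1$, use Lemma 2(b) to choose $y^{(j-1)}\in\mathcal Y$ and $\tau_j$ with
$$y^{(j-1)}A_{\theta_j}=\tau_jy^{(j)}.$$
Set $\rho_0=1$ and $\rho_j=4k\tau_j\rho_{j-1}$. The *weight* of a path is $y^{(0)}$ times the sum of its edge vectors.

**Lemma 3.** Let $0\le j\le r$ and $v\in\mathcal K$, and consider entrance-to-exit paths in $\Gamma_j(v)$.

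(a) A faithful path ends in the lane where it starts and has weight $\rho_jy^{(j)}v$. Exactly one faithful path starts in each lane whose entries are at most $k-j$.

(b) An unfaithful path has weight at least $k^{3/2}\rho_jv_1$.

*Proof.* For $j=0$, all paths are faithful and the claim is immediate. Let $j\ge1$, and write $y=y^{(j-1)}$ and $\rho=\rho_{j-1}$. A path consists of two level-$j$ jumps and $4k$ subpaths through gadgets $\Gamma_{j-1}(v')$. By (6), each has $v'\in\mathcal K$ and $v'_1=\Theta(sv_1)$.

*Case 1: some subpath is unfaithful.* By induction, that subpath has weight $\Omega(k^{3/2}\rho sv_1)$. By induction and (2), every other subpath has weight at least $-O(\rho sv_1)$. The total is therefore $\Omega(k^{3/2}\rho sv_1)$. Since $\rho_j=O(k\kappa^2)\rho s$ and $k\kappa^2\to0$, this exceeds $k^{3/2}\rho_jv_1$.

*Case 2: all subpaths are faithful.* Then each sweep preserves the lane. A sweep of sign $\pm$ in lane $\ell$ has weight
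$$\rho\,y\Big(kA_*\pm2k\sum_i\ell_iH_i\Big)v.$$
Let the two level-$j$ jumps have labels $\theta$ and $\theta'$. The four sweeps are traversed in the lanes
$$\ell,\qquad\ell+\chi(\theta),\qquad\ell+\chi(\theta),\qquad\ell+\chi(\theta)-\chi(\theta').$$
The terms in $\ell$ cancel. By (5), the total weight is
$$2k\rho\,y(A_\theta+A_{\theta'})v.\tag{7}$$
If $\theta=\theta'=\theta_j$, the path is faithful, it returns to lane $\ell$, and (7) equals $\rho_jy^{(j)}v$. Otherwise, Lemma 2(b) and (2) show that (7) is at least
$$2k\rho\tau_jv_1\big(\Omega(k^2)-11\big)\ge k^{3/2}\rho_jv_1 .$$

If the entries of $\ell$ are at most $k-j$, those of $\ell+\chi(\theta_j)$ are at most $k-j+1$. So a faithful path exists by induction. It is unique because the labels determine the path. $\blacksquare$

### C. Realization as a BCN

**Theorem 2.** Let $n$ be sufficiently large and $N=2^n$. Let $D,W$ be integers with $1\le D\le N$ and $W\ge D^2$. There is an unconstrained BCN with $n$ nodes and one input, together with an initial state, a state cost $g(x)\in\{0,\dots,W\}$, and an effort in $\{0,\dots,D\}$, for which
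$$B\ \ge\ \min\{N(DW)^{1/3},\,DN^2\}\cdot2^{-O(\sqrt n\log n)}.$$
For $D=1$, the effort is the input bit itself.

*Proof.* **Step 1: the graph.** Let the lowest $r_3$ levels have type III, the next $r_2$ type II, and the highest $r_1$ type I. The numbers are chosen in Step 4, with $r=r_1+r_2+r_3\le k$. Take $\Gamma=\Gamma_r\big((1,0,0)^\top\big)$, and put
$$D_0=(kw^2)^{r_3},\qquad W_0=D_0^2\,(k^2w^3)^{r_2}.$$
Each carrier vector arises from $(1,0,0)^\top$ by applying multipliers of type I, then II, then III. By (3) and (6), it satisfies
$$v\in\mathcal K\cap\big(\mathbb Z\times D_0^{-1}\mathbb Z\times W_0^{-1}\mathbb Z\big),\qquad v_1\le k^{O(k)}w^{2r_1+r_2}.$$
The number $\epsilon_j$ of edges in a level-$j$ gadget satisfies $\epsilon_0=(k+1)^k$ and $\epsilon_j\le4k(k+1)\epsilon_{j-1}+2w^2(k+1)^k$. Hence $\Gamma$ has $k^{O(k)}$ edges and vertices.

Replace each jump by an edge from its tail to the head of the unique carrier that follows it, and give this edge the carrier's vector. Identify the entrance and exit of lane $0$, and call the resulting vertex $x_0$. Every vertex now has at most $w^2\le2^k$ outgoing edges. The simple cycles correspond, with the same vector sums, to the paths of $\Gamma$ from entrance $0$ to exit $0$.

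**Step 2: the network.** To an edge with vector $v$, assign the integer triple
$$q=8kv_1,\qquad p=kD_0(4v_1+v_2),\qquad c=W_0(3v_1+v_3).\tag{8}$$
Since $v\in\mathcal K$ and $v_1\ge1$, we have $k\le p\le D_0(q-k)$ and $0\le c\le W_0(q-k)$.

At each vertex, root a complete binary tree of depth $k$ that branches on the input $u\in\{0,1\}$. Its internal states have cost $0$ and effort $u$. Give each outgoing edge its own leaf.

Suppose the address of that leaf contains $i\le k$ ones. Join the leaf to the head of the edge by a chain of $q-k$ transitions. Give the source states of these transitions integer costs in $[0,W_0]$ with sum $c$. Give the transitions integer efforts in $[0,D_0]$ with sum $p-i$. A chain transition requires $u=1$ if its effort is positive, and $u=0$ otherwise. The edge has now become a path with triple (8).

Send all remaining state–input pairs, with effort $u$, to an absorbing state of cost $W_0$. Unused leaves have cost $0$. For an absolute constant $C$, the number of states is at most
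$$k^{Ck}w^{2r_1+r_2}.\tag{9}$$
If (9) is at most $N$, adding unreachable states gives a BCN with $n$ nodes.

**Step 3: one piece for each word.** Fix a word, write $y=y^{(0)}$, and set
$$\lambda=\frac{W_0y_2}{kD_0}\ge0,\qquad\mu=\frac{W_0(3+4y_2-y_1)}{8k}<W_0 .$$
By (8), $c+\lambda p-\mu q=W_0\,yv$ on every edge. By Lemma 3, the faithful cycle has weight $\rho_ry^{(r)}(1,0,0)^\top=0$, and every unfaithful cycle has positive weight. The loops at the absorbing state have mean at least $W_0$.

At price $\lambda$, the faithful cycle is thus the unique optimal simple cycle, so its line is a piece of $J^*$. The faithful cycle of any other word is unfaithful to this one, because it contains jumps of every level. Its line is therefore strictly higher at $\lambda$. Different words give different pieces, and
$$B\ge w^{2r}k^{-O(k)}.$$

**Step 4: the parameters.** Let $R$ be the largest integer with $k^{Ck}w^R\le N$. Then $2\le R\le h$ for large $n$. Choose

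- $r_3$ maximal with $(kw^2)^{r_3}\le D$;
- $r_2\le R$ maximal with $(k^2w^3)^{r_2}\le W/D^2$;
- $r_1=\lfloor(R-r_2)/2\rfloor$.

Then $r\le2h\le k$, $D_0\le D$, $W_0\le W$, and (9) is at most $N$. By maximality, the numbers $w^R$, $w^{r_2}$, and $w^{2r_3}$ are at least $k^{-O(k)}$ times $N$, $\min\{N,(W/D^2)^{1/3}\}$, and $D$, respectively. Since $2r\ge R+r_2+2r_3-1$, we obtain
$$B\ge DN\min\{N,(W/D^2)^{1/3}\}\,k^{-O(k)}.\qquad\blacksquare$$

**Remark 1.** Reading the input as a switching signal gives the same result for two subsystems and no control input.

**Remark 2.** For $D=1$ and $W=\lceil N^\alpha\rceil$, Theorems 1 and 2 show that the worst-case number of laws is $N^{\min\{1+\alpha/3,\,2\}-o(1)}$. It grows as the cube root of the cost resolution and saturates when the costs have about $3n$ bits.

## VI. Efficient Algorithm Design

### A. Real Costs

Dynamic programming over length and effort is cheap for short walks. Long cycles, on the other hand, are met frequently by a random sample of vertices. This sampling idea is due to Ullman and Yannakakis [15] and was applied to ratio cycles in [16]. We combine it with vertex elimination: as fewer vertices remain, the lists of walks between them grow, but the number of lists shrinks at the same rate.

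A list $S$ of triples represents the concave function
$$f_S(\lambda,\mu)=\min_{(q,p,c)\in S}(c+\lambda p+\mu q),\qquad(\lambda,\mu)\in\mathbb R^2.$$
To *prune* $S$ is to keep only the triples that are the unique minimizer at some point. This does not change $f_S$. We write $S+S'$ for the set of pairwise sums. Put
$$\gamma=\ln(2DN^5),\qquad \Lambda_t=\min\{\nu,\lceil\gamma\nu/t\rceil\},\qquad t_0=\min\big\{\nu,\big\lceil\sqrt{|E|}\big\rceil\big\}.$$

**Algorithm 1** (optimal values at all prices).

1. Order $V$ uniformly at random as $x^1,\dots,x^\nu$. Call $t$ the *rank* of $x^t$.
2. For each $t$ and each $1\le q\le\Lambda_{\max\{t,t_0\}}$, use dynamic programming on $q$ to find, for all $p$ and $x$, the least cost of a walk from $x^t$ to $x$ with length $q$ and effort $p$. Record the triples with $x=x^t$ as *candidates*.
3. For $i,j\le t_0$, let $S_{ij}$ be the pruned list of the triples found from $x^i$ to $x^j$.
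4. For $t=t_0,\dots,1$, record the triples of $S_{tt}$ as candidates. Then, for all $i,j<t$, replace $S_{ij}$ by the pruned form of $S_{ij}\cup(S_{it}+S_{tj})$, and delete its triples with $q>\Lambda_{t-1}$.
5. Return the lower envelope of the candidates' lines.

**Lemma 4.** If all triples in the pruned lists $S_{ij},S_{it},S_{tj}$ have length at most $\Lambda\le N$, one update in Step 4 takes $\tilde O(D\Lambda^2)$ operations.

*Proof.* A pruned list has at most one triple for each pair $(q,p)$, so it has $O(D\Lambda^2)$ triples. Pruning a list, and finding the convex cells on which its function is affine, is a half-space intersection in $\mathbb R^3$. This takes near-linear time [17].

Let $S=S_{it}$ and $S'=S_{tj}$, which we may assume nonempty. We have $f_{S+S'}=f_S+f_{S'}$. A sum of two concave functions is affine on a convex set only if both summands are. Hence the cells of $f_{S+S'}$ are exactly the cells of the overlay of the two subdivisions.

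These cells have distinct integer gradients $(p,q)$ with $q\le2\Lambda$ and $p\le Dq$. So the overlay has $O(D\Lambda^2)$ cells and, by Euler's formula, $O(D\Lambda^2)$ edges and vertices. A plane sweep constructs it in time near-linear in the input and output sizes [17]. Read off one triple per cell, add $S_{ij}$, and prune. $\blacksquare$

**Theorem 3.** Let the costs be real and $zM\le N$. With probability at least $1-1/N$, Algorithm 1 returns $J^*$ on all of $[0,\infty)$. It uses $\tilde O(D\sqrt{zM}\,N^{5/2})$ arithmetic operations and comparisons.

*Proof.* Fix one simple *target* cycle for each piece of $J^*$. A fixed set of $\lceil\gamma\nu/t\rceil$ vertices contains no vertex of rank at most $t$ with probability at most $e^{-\gamma}$. Take a union bound over at most $2D\nu^2$ targets, $\nu$ starting positions, and $\nu$ values of $t$. With probability at least $1-1/N$, the following holds for all $t\ge1$:

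$(*)$ Every subpath of a target whose interior vertices all have rank above $t$ has length at most $\Lambda_t$. The subpath may be the whole cycle.

Assume $(*)$. Every stored triple belongs to an actual walk, and closed walks decompose into simple cycles. Thus every candidate line is at least $J^*$. Fix a target and a price $\lambda$ in the interior of its piece. It suffices to find a candidate that is optimal at $\lambda$, since its line must then coincide with that piece.

If the least rank on the target is $t>t_0$, its length is at most $\Lambda_t$ by $(*)$. Step 2 then supplies such a candidate.

Otherwise, put $\mu=-J^*(\lambda)$, and call $c+\lambda p+\mu q$ the *value* of a walk. Closed walks have nonnegative value, and the target has value zero. So each subpath of the target has minimum value among all walks with the same ends. We claim the following invariant before iteration $t$ of Step 4:

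> If $P$ is the subpath of the target between consecutive vertices $x^i,x^j$ of rank at most $t$, then $S_{ij}$ contains a triple with the value of $P$ and with length at most that of $P$.

Pruning preserves this property. Indeed, among the triples of minimum value, the one with lexicographically least $(q,p)$ is the unique minimizer at $(\lambda+\varepsilon^2,\mu+\varepsilon)$ for small $\varepsilon>0$.

The invariant holds for $t=t_0$ by $(*)$ and Step 2. Since the target is simple, a subpath for $t-1$ is either a subpath for $t$ or the concatenation of two of them at $x^t$. The update therefore produces a suitable triple, and by $(*)$ the deletion spares it. This proves the invariant.

When $t$ is the least rank on the target, $P$ is the whole cycle. Then $S_{tt}$ supplies a candidate of value zero, which is optimal at $\lambda$.

*Time complexity analysis.* Step 2 takes
$$O\Big(D|E|\sum_{t=1}^{\nu}\Lambda_{\max\{t,t_0\}}^2\Big)=\tilde O\big(D|E|\nu^2/t_0\big)$$
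operations. By Lemma 4, iteration $t$ of Step 4 takes $\tilde O(t^2D\Lambda_t^2)=\tilde O(D\nu^2)$. Steps 3 and 5 each handle $\tilde O(D\nu^2)$ triples. The total is
$$\tilde O\big(D\nu^2(|E|/t_0+t_0)\big)=\tilde O\big(D\nu^2\sqrt{|E|}+D\nu|E|\big).$$
Since $\nu\le N$ and $|E|\le zMN\le N^2$, the bound follows. $\blacksquare$

**Remark 3.** With backpointers, the closed walk behind any piece can be recovered in $O(N)$ time, because it has at most $\nu$ edges. Every simple cycle in its decomposition is optimal on that piece. The feedback matrices are then obtained as in [6, Theorem 2].

### B. Integer Costs

For small integer costs, Theorem 1 makes a combination of known tools faster still.

**Corollary 1.** If $g$ takes values in $\{0,\dots,W\}$, then $J^*$ and an optimal cycle for each piece can be computed without error in expected time $\tilde O\big(zMN^2(DW)^{1/3}\big)$.

*Proof.* Distinct slopes differ by at least $N^{-2}$, so all breakpoints are at most $WN^2$. The Eisner–Severance method [18] finds all $B$ pieces on $[0,WN^2+1]$ by solving $O(B)$ fixed-price problems. These occur at the endpoints and at intersections of lines already found. After clearing denominators, each is an MMC problem in an OSTG with integer weights of size $(NDW)^{O(1)}$. The Las Vegas algorithm of [19, Theorem 3] finds an MMC in such a graph in expected time $\tilde O(|E|)$. Theorem 1 bounds $B$. $\blacksquare$

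## VII. Comparison with Existing Methods

Table I lists worst-case bounds for $zM\le N$. The comparison is theoretical, and no implementation is reported.

**Table I. Time complexity of average-cost control of SBCNs**

| Method | Prices solved | Type | Time |
|---|---|---|---|
| OSTG with Karp's algorithm [6] | one | deterministic | $O(zMN^2)$ |
| Parametric path trees [8] | all | deterministic | $O(D(zM+\log N)N^3)$ |
| Symbolic Karp [8] | all | deterministic | $O(DzMN^3)$ |
| Theorem 3 (real costs) | all | Monte Carlo | $\tilde O(D\sqrt{zM}\,N^{5/2})$ |
| Corollary 1 (integer costs) | all | Las Vegas | $\tilde O(zMN^2(DW)^{1/3})$ |

All these bounds are exponential in $n$. For Problem 1 this is unavoidable, because Theorem 2 bounds the size of the output from below. With one on/off input and real costs, any method that lists the pieces needs $N^{2-o(1)}$ steps in the worst case, however quickly a single price can be solved.

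## VIII. Conclusion

For $D\le N$ and $W\ge D^2$, the worst-case number of feedback laws needed to cover all prices is $\min\{N(DW)^{1/3},DN^2\}$, up to a factor $N^{o(1)}$. With an on/off treatment, a healthy/diseased cost always gives a list of linear length, while finely graded costs can force a nearly quadratic one. With a bounded number of actions and bounded effort, the whole value curve can be computed in $\tilde O(N^{5/2})$ operations with high probability.

Three questions remain open. The best exponent for computing the curve with one input and real costs lies between $2$ and $5/2$. Our lower bound does not cover $W<D^2$. Finally, giving each input or subsystem its own price leads to a higher-dimensional counting problem that is not treated here.
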